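# A Tower Law for Noiseless Few-Shot Classification with Multiple Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study few-shot learning from diverse tasks, each of which is solved by one of $K$ unknown metrics. We ask how many labeled examples (shots) a new task needs when meta-training tasks are plentiful but have only $m$ examples each. Our setting is binary, noiseless and distribution-free. Metrics come from linear encoders $\mathbb R^D\to\mathbb R^r$, task classifiers are linear, and no margin is assumed. For one metric, $r+1$ examples per task are known to suffice. For several metrics we find a hierarchy. Fix $m>r$, let $K$ be large and $D\ge2$, and let the target error be $\varepsilon<1/(660m^2)$. Then the minimax number of shots is $\Theta(\min\{D,N\}/\varepsilon)$, where $N$ is a tower of **exactly $\lceil r/(m-r)\rceil$ exponentials** with $\Theta(K)$ at the top. The lower bound holds for every meta-learner and any number of tasks. The main step also determines the tower height in a version of Radon's theorem for $K$ embeddings at once.

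## 1 Introduction

Few-shot learning (FSL) uses experience from many **meta-training tasks** to learn a **target task** from a few examples. Metric-based methods store this experience in an encoder. Yu et al. (2018) argued that one encoder cannot serve a diverse population of tasks, such as those submitted by the clients of a text classification service. They proposed to cluster the tasks and learn one metric per cluster.

Their recovery guarantee starts from a task-similarity matrix whose observed entries are mostly correct. Those entries are estimated by training and validating a model on each task. In the motivating application, however, most clients supply only a few examples. This leaves a basic question open: *if the meta-training tasks are diverse and also small, how much can any method learn from them?*

For one metric there is a single threshold. Aliakbarpour et al. (2024) showed that a shared linear representation can be learned once each task has one example more than a linear head can fit arbitrarily. One might expect the same for $K$ metrics, with a mild cost in $K$. Indeed, a learner that is told the $K$ metrics of dimension $r$ needs only $O((r+\log K)/\varepsilon)$ shots.

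We show that this expectation fails, and we determine what replaces it. Write $\exp_0(x)=x$ and $\exp_h(x)=2^{\exp_{h-1}(x)}$. In the noiseless, margin-free model of Section 2, for fixed $m>r$, large $K$ and small $\varepsilon$, the minimax number of shots has order

$$
\frac1\varepsilon\,\min\Big\{D,\ \exp_h\big(\Theta(K)\big)\Big\},\qquad h=\Big\lceil\frac r{m-r}\Big\rceil .
$$

So $r+1$ examples per task give a bound that is free of the input dimension $D$, but the bound is a tower of height $r$. One more example halves the height. The height reaches one exactly at $m=2r$.

The proof reduces the learning problem to an extremal one: on how many inputs can $K$ encoders jointly fit *every* labeling of *every* $m$ inputs? We find the tower height of this number for all $r$ and $m$. To our knowledge, neither this result nor the resulting law for shots was known.

## 2 Problem Definition

**Base Model: Encoders with Linear Heads.** Inputs lie in a known finite set $\mathcal X$ that spans $\mathbb R^D$. An encoder is a linear map $f:\mathbb R^D\to\mathbb R^r$, with metric $\Lambda(x,x')=f(x)^\top f(x')$. If $\mathcal X$ is a basis, every map $\mathcal X\to\mathbb R^r$ is an encoder.

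A *labeled set* is a set of points with labels in $\{\pm1\}$. A map $f$ **separates** it if some $w$ satisfies $y\langle w,f(x)\rangle>0$ for each of its labeled points $(x,y)$. The two-class prototypical classifier of Yu et al. has this form, with $w$ the difference of the prototypes.

**Diverse Few-Shot Learning.** A task is a distribution on $\mathcal X\times\{\pm1\}$, and an environment is a distribution over tasks. An environment is **$K$-metric** if there are encoders $f_1,\dots,f_K$ such that the support of almost every task is separated by one of them. Input distributions may differ arbitrarily between tasks. Learning has two stages.

1. **Meta-training.** The learner receives $m$ i.i.d. examples from each of $T$ independent tasks.
2. **Meta-testing.** It receives $n$ i.i.d. examples in total from a fresh task, and predicts the label of one more.

The error is the probability of a wrong prediction, over all randomness. The **shot complexity** $n^*(\varepsilon)$ is the least $n$ for which some learner, with some finite $T$, has error at most $\varepsilon$ in every $K$-metric environment. The learner need not output metrics, and its running time is unrestricted.

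**Universal Families.** Maps $f_1,\dots,f_K$ from a finite set to $\mathbb R^r$ are **$m$-universal** if every labeled set of at most $m$ points is separated by one of them. Let $N(K,r,m)$ be the largest size of a set that carries such maps. For $m\le r$ we have $N=\infty$, since one map in general position suffices. Also $N(1,r,r+1)=r$.

## 3 Methodology

### 3.1 Few-Shot Learning with Fitted Clusters

Algorithm 1 fits $K$ encoders to the meta-training data. It then uses them only to test labelings of $m$ points at a time.

> **Algorithm 1.**
>
> 1. **Clustering.** Find any encoders $\hat f_1,\dots,\hat f_K$ such that the sample of each meta-training task is separated by one of them.
> 2. **Filtering.** Call a labeled set *admissible* if the identity map of $\mathbb R^D$ separates it and each of its subsets of size at most $m$ is separated by some $\hat f_k$.
> 3. **Prediction.** Apply the one-inclusion predictor (Appendix C) to the admissible labelings of the target inputs and the query.

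If every labeling of a set is admissible, then the fitted encoders are $m$-universal on it. Hence the admissible labelings have VC dimension at most $\min\{D,N(K,r,m)\}$.

### 3.2 Hard Environments

Conversely, an $m$-universal family realizes every task supported on at most $m$ points. After sign changes, it also realizes any one prescribed labeling of its whole domain. We mix a task carrying that labeling with tasks of small support. The weights are chosen so that the law of an $m$-example sample does not depend on the labeling at all.

### 3.3 Where the Tower Comes From

Let $j=m-r\le r$. To bound $N$ from above, we split $m$ points into $j$ groups and alternate the labels within each group. Each group needs Ramsey's theorem for tuples of size about $r/j$. Treating the groups one after another would add their tower heights. We use the minimax theorem to choose them independently, so only the largest height remains.

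To bound $N$ from below, we place the inputs at the leaves of a binary tree. A labeling of $m$ leaves constrains at most $m-1$ internal nodes. We save one dimension for every $h$ consecutive constraints, using a family of height $h-1$ on the levels of the tree.

## 4 Results

### 4.1 Main Results

**Theorem 4.1.** *Let $1\le r<m$ and $h=\lceil r/(m-r)\rceil$. There are $c,C,K_0>0$, depending only on $r$ and $m$, such that*

$$
\exp_h(cK)\le N(K,r,m)\le\exp_h(CK).
$$

*The upper bound holds for all $K\ge1$, and the lower bound for $K\ge K_0$.*

**Theorem 4.2.** *In the model of Section 2, let $K,r,m,D\ge1$ and $d=\min\{D,N(K,r,m)\}$. For $0<\varepsilon<1/(660m^2)$,*

$$
\frac{d-1}{30\,\varepsilon}-1\ \le\ n^*(\varepsilon)\ \le\ \frac{2d}{\varepsilon}.
$$

*The upper bound holds for every $\varepsilon\in(0,1)$. Algorithm 1 attains it with $n=\lfloor 2d/\varepsilon\rfloor$ shots and $T=\tilde O_{r,m}\big(KD(n+1)^m/\varepsilon\big)$ tasks.*

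Theorem 4.1 is proved in Appendices A and B, and Theorem 4.2 in Appendix C. Table 1 shows the heights for $r=200$, the encoder width used by Yu et al.

| Examples per task $m$ | $\le200$ | 201 | 202 | 210 | 250 | 300–399 | $\ge400$ |
|---|---|---|---|---|---|---|---|
| Tower height of $N$ | $N=\infty$ | 200 | 100 | 20 | 4 | 2 | 1 |

*Table 1: Growth of $N(K,200,m)$ as $K\to\infty$ with $m$ fixed.*

### 4.2 Analysis

Proofs for this subsection are in Appendix D.

**Effect of the number of metrics.** Without meta-training, $O(D/\varepsilon)$ shots suffice. So in the range of Theorem 4.2, meta-training saves at most a constant factor in the worst case once $N\ge D$. For fixed $r<m$, the least such $K$ has the order of the $h$-times iterated logarithm of $D$. Moderate values of $K$ already show the effect. For every $r\ge5$,

$$
N(1,r,r+1)=r,\qquad N(20,r,r+1)\ \ge\ 2^{2^{2^{256}}}. \tag{1}
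$$

**Effect of larger tasks.** Beyond $m=2r$ the last exponential also disappears. Put $\theta_m=2^{1-m}\sum_{i=0}^{r-1}\binom{m-1}{i}$.

**Corollary 4.3.** *There is $C_r$, depending only on $r$, such that for all $K\ge1$ and $m\ge2r$,*

$$
\tfrac12e^{K\theta_m/m}-1\ \le\ N(K,r,m)\ \le\ m+2^{C_rK\theta_m}.
$$

*Moreover, $N(K,r,m)<m$ if $K\theta_m<1$.*

The last condition holds at some $m=O(r+\log K)$. From there on, Algorithm 1 needs only $O((r+\log K)/\varepsilon)$ shots.

**A simultaneous Radon theorem.** Theorem 4.1 also has a purely geometric form.

**Corollary 4.4.** *Fix $b\ge1$ and $m\ge b+2$. Let $R(K)$ be the least $M$ with the following property: for any $K$ maps of an $M$-set into $\mathbb R^b$, there are disjoint subsets $A,B$ with $|A|+|B|\le m$ whose images have intersecting convex hulls under every map. Then, as $K\to\infty$,*

$$
R(K)=\exp_h(\Theta(K)),\qquad h=\Big\lceil\frac{b+1}{m-b-1}\Big\rceil .
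$$

**Remark: Margins.** Heights above one require vanishing margins. If $m\ge2$, all vectors and heads have norm at most one, and all separations have margin $\gamma$, then a universal family has at most $(1+2/\gamma)^{rK}$ points.

## 5 Related Work

**Few-Shot Learning.** The environment model is due to Baxter (2000). Tripuraneni et al. (2021) analyze one shared representation, and Kong et al. (2020) analyze mixtures of regression tasks. Both make assumptions on the input distribution.

The closest work is Aliakbarpour et al. (2024). They learn one linear representation with affine heads in $\mathbb R^k$ from $k+2$ examples per task, which corresponds to our $r+1$. They also give a general sufficient condition based on certificates of non-realizability. Y. Alon et al. (2024) characterize, for finite families, the task size at which empirical risk minimization returns a good class. These works ask when a good representation or class can be returned. We determine the shot complexity over all learners, including when the tasks are too small for that.

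Step 1 of Algorithm 1 and its analysis follow Aliakbarpour et al. Steps 2 and 3 use the one-inclusion predictor (Haussler et al., 1994) on labelings that avoid local patterns, as in Bousquet et al. (2021) and N. Alon et al. (2021). Our hard environments use a quantitative form of the signed finite de Finetti representation (see Kerns and Székely, 2006).

**Geometric Ramsey Theory.** For $r=1$, Theorem 4.1 is the classical bound for independent families (Kleitman and Spencer, 1973). For $r=2$, it corresponds to the $\log\log N$ and $\log N$ bounds for scrambling orders (Spencer, 1972). The upper bounds at the two ends, $m=r+1$ and $m\ge2r$, also follow from Erdős and Rado (1952) and from the same-type lemma (Bárány and Valtr, 1998), respectively.

Towers are known to govern long order-type homogeneous subsequences of a *single* point configuration (Conlon et al., 2014; Suk, 2014; Eliáš et al., 2014; Bárány et al., 2016). In our problem the subset size is fixed and the number of configurations grows. Our lifting map is the geometric stepping-up map of Eliáš et al., extended from vectors on levels to vectors on nodes. Our concatenation is a realizable form of the union of oriented matroids (Lawrence and Weinberg, 1981). The new steps are the decoupling in Proposition 3 and the block construction in Proposition 7, which make the heights match for every $m$.

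## 6 Conclusion

For noiseless binary tasks without a margin, and at small target error, the shot complexity of learning with multiple metrics is governed by a tower of height $\lceil r/(m-r)\rceil$ in $K$. The result is a worst-case statistical statement, and we make no claim that Algorithm 1 is computationally efficient. The optimal number of tasks, the growth in $r$ for fixed $K$, and tasks with more than two labels remain open here.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. 2024. Metalearning with very few samples per task. *COLT*. arXiv:2312.13978.
- N. Alon, S. Hanneke, R. Holzman, and S. Moran. 2021. A theory of PAC learnability of partial concept classes. *FOCS*.
- Y. Alon, S. Hanneke, S. Moran, and U. Shalit. 2024. On the ERM principle in meta-learning. arXiv:2411.17898.
- I. Bárány, J. Matoušek, and A. Pór. 2016. Curves in $\mathbb R^d$ intersecting every hyperplane at most $d+1$ times. *J. Eur. Math. Soc.*
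- I. Bárány and P. Valtr. 1998. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.*
- J. Baxter. 2000. A model of inductive bias learning. *JAIR*.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. 2021. A theory of universal learning. *STOC*.
- D. Conlon, J. Fox, J. Pach, B. Sudakov, and A. Suk. 2014. Ramsey-type results for semi-algebraic relations. *Trans. AMS*.
- T. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- M. Eliáš, J. Matoušek, E. Roldán-Pensado, and Z. Safernová. 2014. Lower bounds on geometric Ramsey functions. *SIAM J. Discrete Math.* arXiv:1307.5157.
- P. Erdős and R. Rado. 1952. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*
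- P. Goldberg and M. Jerrum. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- D. Haussler, N. Littlestone, and M. Warmuth. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*
- G. J. Kerns and G. Székely. 2006. De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.*
- D. Kleitman and J. Spencer. 1973. Families of $k$-independent sets. *Discrete Math.*
- W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. 2020. Meta-learning for mixed linear regression. *ICML*.
- J. Lawrence and L. Weinberg. 1981. Unions of oriented matroids. *Linear Algebra Appl.*
- J. Spencer. 1972. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.*
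- A. Suk. 2014. A note on order-type homogeneous point sets. *Mathematika*.
- N. Tripuraneni, C. Jin, and M. Jordan. 2021. Provable meta-learning of linear representations. *ICML*.
- M. Yu, X. Guo, J. Yi, S. Chang, S. Potdar, Y. Cheng, G. Tesauro, H. Wang, and B. Zhou. 2018. Diverse few-shot text classification with multiple metrics. *NAACL*. arXiv:1805.07513.

## Appendix A: Proof of the Upper Bound in Theorem 4.1

Constants in this appendix depend only on $r$. Put $j=\min\{m-r,r\}$, so that $h=\lceil r/j\rceil$. Write $r=a_1+\dots+a_j$ with $1\le a_i\le h$.

Suppose that $f_1,\dots,f_K$ are $m$-universal on an ordered set containing disjoint subsets $Y_1,\dots,Y_j$, each of size at least $\exp_h(CK)$. It suffices to reach a contradiction for large $C$.

Universality involves finitely many strict inequalities. After a perturbation we may therefore assume that any $r$ vectors of any $f_k$ are linearly independent. For $a_i$-subsets $A_i\subseteq Y_i$, define

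$$
\chi_k(A_1,\dots,A_j)=\operatorname{sgn}\det\big[f_k(A_1),\dots,f_k(A_j)\big]\in\{\pm1\},
$$

where the columns of each $f_k(A_i)$ are listed in increasing order.

We first identify a labeling that cannot be separated.

**Proposition 1.** *Let $B_i\subseteq Y_i$ have $a_i+1$ elements. Suppose that $\chi_k$ is constant over all choices $A_i\subset B_i$. Then $f_k$ does not separate a labeling of $\bigcup_iB_i$ that alternates along each $B_i$.*

*Proof.* Suppose that $w$ separates it. For each two consecutive points of a $B_i$, a positive combination of their vectors is orthogonal to $w$. This gives $r$ vectors in $w^\perp$, so their determinant is zero.

Expand this determinant multilinearly. Terms with a repeated column vanish. In every other term the columns from $B_i$ appear in increasing order, so the term is a positive multiple of some $\det[f_k(A_1),\dots,f_k(A_j)]$. Such terms exist and all have the same nonzero sign, a contradiction. ∎

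Next we recall the Erdős–Rado argument in the form we need.

**Proposition 2.** *Let $a,t,q\ge2$. For any $q$-coloring of the $a$-subsets of an ordered set of size at least $\exp_{a-1}(C_at^2\log_2q)$, there is a $t$-subset on which the color of a set depends only on its minimum.*

*Proof.* We first show that among $q^{L^a}$ points, where $L\ge2$, there are $L$ on which the color depends only on the first $a-1$ elements.

Repeatedly select the least remaining point $z$. Classify the other remaining points by the colors they form with the selected $(a-1)$-sets containing $z$, and keep the largest class. Each step shrinks the remainder by a factor of at most $2q^{L^{a-2}}$. Since $(2q^{L^{a-2}})^L\le q^{L^a}$, we can make $L$ selections.

This induces a coloring of $(a-1)$-sets, in which sets with no extension are colored arbitrarily. We iterate. The required size is $L_a$, where $L_1=t$ and $L_b=q^{L_{b-1}^b}$. The bound follows from $L_2=2^{t^2\log_2q}$ and $L_b\le2^{L_{b-1}^{b+1}}$ for $b\ge3$. ∎

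The key step is to do this in all $j$ groups without adding the heights.

**Proposition 3.** *Fix $C_0$ and let $2\le t\le2^{C_0K}$. If $C$ is large enough in terms of $r$ and $C_0$, there are $t$-subsets $W_i\subseteq Y_i$ on which every $\chi_k(A_1,\dots,A_j)$ depends only on $(\min A_1,\dots,\min A_j)$.*

*Proof.* Fix $i$. A *test* is a pair $(k,Z)$, where $k\le K$ and $Z=(A_l)_{l\ne i}$. For an $a_i$-set $A\subseteq Y_i$, let $g_A(k,Z)$ be the value of $\chi_k$ with $A$ in position $i$. A set $W\subseteq Y_i$ *passes* the test if $g_A(k,Z)$ depends only on $\min A$ for $A\subseteq W$.

Put $\eta=1/(2jKt^r)$. We claim that there is a random $t$-set $W_i$ that fails each fixed test with probability at most $\eta$. This is trivial if $a_i=1$. Otherwise, by the minimax theorem, it suffices to fix a distribution $\nu$ on tests and find one $t$-set that fails with $\nu$-probability at most $\eta$.

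Apply Laplace expansion along the columns of $A$. It shows that $g_A$ is the sign of a linear combination of the functions

$$
(k,Z)\ \mapsto\ \mathbf 1\{k=k'\}\cdot\big(\text{a maximal minor of }f_k(Z)\big),\qquad k'\le K,
$$

where an empty minor equals $1$. There are at most $V=K2^r$ such functions, so $\{g_A\}$ has VC dimension at most $V$.

By Haussler (1995), a class of VC dimension at most $V$ contains at most $e(V+1)(2e/\beta)^V$ functions that pairwise disagree with $\nu$-probability more than $\beta$. Take $\beta=\eta/(2t^{2r})$ and a maximal such collection. Color each $A$ by a member nearest to $g_A$. This uses at most $q=2^{O(K^2)}$ colors, and two functions of the same color disagree with probability at most $2\beta$.

Since $t^2\log_2q=2^{O(K)}$ and $a_i\le h$, Proposition 2 applies to $Y_i$. Its $t$-set contains at most $t^{2r}$ pairs of $a_i$-sets, so it fails with probability at most $2\beta t^{2r}=\eta$. This proves the claim.

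Now draw $W_1,\dots,W_j$ independently. The sets $W_l$ with $l\ne i$ supply at most $Kt^r$ tests for $W_i$, and these tests are independent of $W_i$. By a union bound, all $W_i$ pass all their tests with probability at least $1/2$. In that event we can replace the sets $A_i$, one at a time, by sets with the same minima without changing any $\chi_k$. ∎

*Proof of the upper bound.* Every $q$-coloring of $[s]^j$, for a suitable $s=q^{O(1)}$, contains a monochromatic product of $j$ pairs. To see this, suppose that side $s$ works in dimension $i$. Among $qs^{2i}+1$ parallel copies of $[s]^i$, two contain the same product in the same color, which settles dimension $i+1$.

Take $q=2^K$ and apply Proposition 3 with $t=s+r$. Let $E_i$ consist of the last $a_i-1$ elements of $W_i$. For $z_i$ among the first $s$ elements of $W_i$, color $(z_1,\dots,z_j)$ by

$$
\big(\chi_k(\{z_1\}\cup E_1,\dots,\{z_j\}\cup E_j)\big)_{k\le K}.
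$$

Choose a monochromatic product $\prod_i\{z_i,z_i'\}$ and put $B_i=\{z_i,z_i'\}\cup E_i$. Every $a_i$-subset of $B_i$ has minimum $z_i$ or $z_i'$. So Proposition 1 applies to every $k$, and one labeled set of $r+j\le m$ points is separated by no $f_k$. This is the desired contradiction. ∎

## Appendix B: Proof of the Lower Bound in Theorem 4.1

We begin with two simple tools.

**Proposition 4 (sampling).** *Given $M$ events, each of probability at least $\alpha$, there is a list of $\lceil8\alpha^{-1}\ln(2M)\rceil$ outcomes of which each event contains at least a fraction $\alpha/2$.*

*Proof.* Sample the list independently. By the Chernoff bound, each event falls short with probability at most $1/(2M)$. ∎

**Proposition 5 (concatenation).** *Given maps $g_i:[M]\to\mathbb R^{r_i}$ for $i\le t$, there is a map $v:[M]\to\mathbb R^{r_1+\dots+r_t}$ with the following property. If $S_1,\dots,S_t$ are possibly empty labeled sets, with $S_i$ entirely to the left of $S_l$ for $i<l$, and each $g_i$ separates $S_i$, then $v$ separates their union.*

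*Proof.* By induction it suffices to treat $t=2$. Put $v(u)=(g_1(u),B^ug_2(u))$. Let $w_1,w_2$ separate $S_1,S_2$, and let $z$ be a half-integer above $S_1$ and below $S_2$. Then $(w_1,B^{-z}w_2)$ separates the union for all large $B$. There are finitely many pairs $(S_1,S_2)$, so one $B$ works for all of them. ∎

**Active nodes.** Consider the complete binary tree with $2^L$ leaves. Order its vertices from left to right, placing each internal node between its two subtrees. Identify the internal nodes with $1,\dots,2^L-1$ in this order. Let $\delta(u)\in[L]$ be the depth of $u$, with the root at depth one.

Let $S$ be a labeled set of leaves. A subtree is *mixed* if it contains points of $S$ with both labels.

- A node is **active** if it is the lowest common ancestor (lca) of two oppositely labeled points. There are at most $|S|-1$ active nodes when $S$ is nonempty.
- An active node is **open** if both of its subtrees are mixed.
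- Any other active node is **signed**. Its sign is the label of the right member of an oppositely labeled pair with that lca. This does not depend on the pair, since one of the subtrees is not mixed.

List the active nodes from left to right. We use two facts about this list.

**(F1)** *Between two active nodes of equal depth there is an open node.* Their lca is one.

**(F2)** *An open node has two neighbors in the list. Both are its descendants, and neither is open.* Each of its subtrees is mixed and so contains an active node. If two neighbors were both open, each would be a descendant of the other.

A *completion* is a labeling of the active nodes that gives each signed node its sign. A map $v$ on the internal nodes **serves** $S$ if it separates every completion.

**Proposition 6 (lifting).** *For every map $v$ from the internal nodes to $\mathbb R^{b}$, there is a map $f=(1,\psi)$ from the leaves to $\mathbb R^{b+1}$ that separates every labeled set served by $v$.*

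*Proof.* For a vertex $a$ and a small $\tau>0$, put

$$
\psi(a)=\sum_{u\text{ a proper ancestor of }a}\pm\,\tau^{\delta(u)}v(u),
$$

with the plus sign when $a$ is in the right subtree of $u$. Let $a'<a$ have lca $u$, which may be one of the two. Then $\psi(a)-\psi(a')$ is a positive multiple of $v(u)+O(\tau)$.

The first coordinate of $f$ separates constant labelings. So let $S$ carry both labels and be served by $v$. For each completion $\sigma$, fix a vector $w_\sigma$ that separates it. There are finitely many pairs $(S,\sigma)$, so one small $\tau$ ensures that

$$
\operatorname{sgn}\langle w_\sigma,\psi(a)-\psi(a')\rangle=\sigma(u)\quad\text{whenever }a'<a\text{ have active lca }u. \tag{2}
$$

Call an active node *minimal* if no active node lies below it. For each open $u$, choose minimal nodes $u^-$ and $u^+$ in its left and right subtrees. By (2), as $\sigma$ varies, the vectors

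$$
\big(\langle w_\sigma,\psi(u^+)-\psi(u^-)\rangle\big)_{u\text{ open}}
$$

meet every open orthant. No linear functional is positive on all of them, so their convex hull contains zero. Hence some convex combination $w$ of the $w_\sigma$ satisfies $\langle w,\psi(u^+)\rangle=\langle w,\psi(u^-)\rangle$ for all open $u$.

A node with minimal nodes in both subtrees is open. Induction up the tree therefore shows that $\langle w,\psi(a)\rangle$ takes the same value $w_0$ at all minimal nodes $a$.

Now take $(x,y)\in S$, and let $u$ be the lowest active ancestor of $x$. The subtree of $u$ containing $x$ is not mixed. So $u$ is signed, with sign $y$ if $x$ is on its right and $-y$ if $x$ is on its left. Some minimal node $a$ equals $u$ or lies in the other subtree. By (2), $y\langle w_\sigma,\psi(x)-\psi(a)\rangle>0$ for every $\sigma$. Averaging gives $y(\langle w,\psi(x)\rangle-w_0)>0$. ∎

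Call a list of maps **$(m,\alpha)$-universal** if every labeled set of at most $m$ points is separated by at least a fraction $\alpha$ of the list.

**Proposition 7.** *For all $h,m\ge1$ there are $\alpha,C>0$ such that the following holds. For every integer $s\ge1$, a set of $\exp_h(s)$ points carries an $(m,\alpha)$-universal list of at most $Cs$ maps into $\mathbb R^\rho$, where*

$$
\rho=m-\Big\lfloor\frac{m-1}{h}\Big\rfloor .
$$

*For $h\ge2$, all these maps have first coordinate $1$.*

*Proof.* We use induction on $h$, for all $m$ at once.

For $h=1$ we have $\rho=1$. A uniformly random map into $\{\pm1\}$ separates a given labeled set of at most $m$ points with probability at least $2^{-m}$. There are at most $(2^{s+1}+1)^m$ such sets, so Proposition 4 gives the list.

Let $h\ge2$ and $L=\exp_{h-1}(s)$. Apply the induction hypothesis at height $h-1$ to sets of $h$ points. It gives an $(h,\alpha')$-universal list $\mathcal G$ of $O(s)$ maps $[L]\to\mathbb R^{h-1}$. After a perturbation, none of them takes the value zero.

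Our points are the $2^L=\exp_h(s)$ leaves of the tree. Fix a labeled set $S$ of at most $m$ leaves, with $\ell\le m-1$ active nodes.

*Step 1: blocks.* Cut the list of active nodes into $\lfloor\ell/h\rfloor$ runs of $h$ consecutive nodes, followed by single nodes. A run with no open node in its interior is a **long block**. By (F1), its nodes have distinct depths. Cut every other run into a **triple** centered at an interior open node and $h-3$ single nodes. By (F2), the outer nodes of a triple are signed and are deeper than its center.

Give each block a map, defined on all internal nodes:

| Block | Map | Dimension |
|---|---|---|
| long | $u\mapsto g(\delta(u))$, with $g\in\mathcal G$ | $h-1$ |
| triple with equal outer signs | $u\mapsto(1,\delta(u))$ | $2$ |
| triple with opposite outer signs | $u\mapsto(1,u)$ | $2$ |
| single node | $u\mapsto1$ | $1$ |

Each run uses $h-1$ dimensions. The total is therefore $\ell-\lfloor\ell/h\rfloor\le\rho-1$. Concatenate the block maps by Proposition 5 and pad with zeros, obtaining a map $v$ into $\mathbb R^{\rho-1}$.

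Call the sequence of block types the *shape*. There are at most $4^m$ shapes. The map $v$ is determined by the shape and a tuple $(g_1,\dots,g_m)\in\mathcal G^m$, where $g_i$ is used if block $i$ is long.

We claim that there are sublists $\mathcal G_1,\dots,\mathcal G_m$, each of density at least $\alpha'/4$ in $\mathcal G$, such that $v$ serves $S$ for every tuple in their product. For unused indices we take $\mathcal G_i=\mathcal G$.

*Step 2: partners.* An open node that is not the center of a triple is either a single node or an end of a long block. By (F2), it has a neighbor in an adjacent block. Call that block its *partner*, choosing the left one for a single node. Draw an arrow from the partner to the node's own block.

By (F2), each boundary between blocks carries at most one arrow. The blocks form a path, so the arrows contain no directed cycle. We can thus process the blocks in an order in which every partner precedes the block it points to.

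*Step 3: functionals.* When we process a block, we choose linear functionals of its map that meet three requirements:

- at each signed node of the block, they take that node's sign;
- at each open node of the block that has a partner, they take the sign opposite to that of the partner's functionals there;
- at each of the at most two active nodes adjacent to the block, they all take the same nonzero sign.

The third requirement makes the second meaningful for later blocks.

For a single node, take the appropriate constant $\pm1$.

For a triple with center $c$, write its map as $(1,a(u))$, and let $\sigma$ be the sign of its right node. Take the two functionals

$$
u\mapsto\sigma\cdot\big(a(u)-a(c)\pm\tfrac12\big).
$$

Both are correct at the outer nodes, and they have opposite signs at $c$. They agree in sign wherever $a(u)\ne a(c)$. This inequality holds at an adjacent active node $u$. For $a(u)=u$ it is clear. For $a=\delta$ it follows from (F1), because the only active node between $u$ and $c$ is not open.

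For a long block, the first two requirements label $h$ distinct depths. At least a fraction $\alpha'$ of the maps $g\in\mathcal G$ separate this labeling. For each of them, choose a separating functional that is nonzero on all of $g(1),\dots,g(L)$. There are at most four possible sign patterns at the adjacent active nodes. Let $\mathcal G_i$ consist of the maps giving the most frequent pattern.

*Step 4: every completion is separated.* Fix a tuple in $\prod_i\mathcal G_i$ and a completion. In each triple, use the functional that is correct at the center. If any other open node gets the wrong sign from its own block, move it to its partner. By Step 3, the partner gives it the right sign.

At most one node crosses each boundary, and that node is adjacent to the boundary. So the modified blocks, some possibly empty, are still ordered from left to right. Each is separated by its block map. By Proposition 5, $v$ separates the completion. This proves the claim.

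*Step 5: a short list.* Choose a shape of total dimension at most $\rho-1$ and a tuple in $\mathcal G^m$, uniformly at random. Consider all events of the form

$$
\{\text{shape}\}\times\mathcal G_1\times\dots\times\mathcal G_m,
$$

where each $\mathcal G_i$ has density at least $\alpha'/4$. There are at most $4^m2^{m|\mathcal G|}=2^{O(s)}$ of them, and each has probability at least $(\alpha'/16)^m$.

Proposition 4 gives $O(s)$ outcomes of which each event contains a constant fraction. By the claim, every $S$ is served by a constant fraction of the corresponding maps $v$. Lifting these maps by Proposition 6 completes the induction. ∎

*Proof of the lower bound.* If $h=\lceil r/(m-r)\rceil$, then $r\ge(h-1)(m-r)+1$. This says that $m-1\ge h(m-r)$, so $\rho\le r$. Pad the maps of Proposition 7 with zeros, and repeat maps if necessary. This gives $N(K,r,m)\ge\exp_h(\lfloor K/C\rfloor)$ for $K\ge C$. ∎

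## Appendix C: Proof of Theorem 4.2

**Upper bound.** The one-inclusion graph of a set of labelings joins two labelings that differ at exactly one point. If the VC dimension is at most $d$, this graph has an orientation with all out-degrees at most $d$ (Haussler et al., 1994).

Subsets of admissible sets are admissible. So a set shattered by admissible labelings is shattered by homogeneous halfspaces in $\mathbb R^D$, and the $\hat f_k$ are $m$-universal on it. Its size is therefore at most $d$. For each $A\subseteq\mathcal X$, fix an orientation as above for the admissible labelings of $A$.

At test time, let $A$ consist of the target inputs and the query. If the query has already appeared, repeat its label. Otherwise consider the admissible labelings of $A$ that agree with the shots. If there is one, use it. If there are two, use the head of the edge between them. If there is none, predict $+1$.

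Suppose that the $n+1$ examples form an admissible set. Each position that causes an error when held out corresponds to a different out-edge of the true labeling. So at most $d$ positions cause errors.

Let $\eta$ be the probability that no $\hat f_k$ separates an $m$-example sample from a fresh task. The support of almost every task is linearly separable in $\mathbb R^D$. By a union bound, the $n+1$ examples are inadmissible with probability at most $(n+1)^m\eta$. Exchangeability now gives

$$
\text{error}\ \le\ \frac d{n+1}+(n+1)^m\,\mathbb E\eta . \tag{3}
$$

It remains to bound $\mathbb E\eta$. By Gordan's theorem and Cramer's rule, whether $f$ separates a given sample is determined by the signs of the minors of $[f(x_1),\dots,f(x_m)]$. These are at most $2^{r+m}$ polynomials of degree at most $r$ in the entries of $f$.

Warren's bound states that $t\ge b$ polynomials of degree at most $r$ in $b$ variables have at most $(8ert/b)^b$ sign patterns, zeros included (Goldberg and Jerrum, 1995). Take $b=KrD$. It follows that the predicates "some $f_k$ separates this sample" have VC dimension $V=O_{r,m}(KD\log 2K)$.

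The fitted predicate holds on all $T$ training samples. Hence $\mathbb E\eta=O(V\log T/T)$ (Blumer et al., 1989). With $n$ and $T$ as in the theorem, each term of (3) is at most $\varepsilon/2$. ∎

**Lower bound.** We may assume $d\ge2$. Choose linearly independent inputs $x_0,\dots,x_{d-1}$. For a distribution $\mu$ on them, write $\mu[t]=(1-t)\delta_{x_0}+t\mu$, where $\delta_{x_0}$ is the point mass at $x_0$. Let $U$ be uniform on $x_1,\dots,x_{d-1}$, and put

$$
\pi=U[p],\qquad p=\min\Big\{\frac1{22m^2},\ \frac{d-1}{n+1}\Big\}.
$$

**Proposition 8.** *There are finitely many real numbers $c_\omega$, and distributions $\pi_\omega$ on these inputs with supports of size $s_\omega\le m$, such that*

$$
\pi^{\otimes m}=\sum_\omega c_\omega\pi_\omega^{\otimes m},\qquad Z:=\sum_\omega|c_\omega|2^{s_\omega}\le2e .
$$

*Proof.* Let $\hat\mu_\ell$ be the empirical distribution of $\ell$ independent draws from $\mu$. Expand $\hat\mu_\ell^{\otimes k}$ and group the terms according to which draws coincide. For $k\ge1$, this shows that $\ell^k\,\mathbb E\hat\mu_\ell^{\otimes k}$ is a polynomial in $\ell$ of degree $k$, with zero constant term and leading coefficient $\mu^{\otimes k}$. Taking its $k$-th finite difference gives

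$$
\mu^{\otimes k}=\sum_{\ell=1}^ka_{k\ell}\,\mathbb E\hat\mu_\ell^{\otimes k},\qquad a_{k\ell}=(-1)^{k-\ell}\binom k\ell\frac{\ell^k}{k!},\qquad\sum_\ell|a_{k\ell}|\le(2e)^k. \tag{4}
$$

Next write $\mu[t]^{\otimes m}=\sum_{k=0}^mt^k\Phi_k(\mu)$. Since $\mu-\delta_{x_0}=\mu-\mu(\mathcal X)\delta_{x_0}$ is linear in $\mu$, each $\Phi_k(\mu)$ is a linear function of $\mu^{\otimes k}$.

Markov's inequality states that $\max|q'|\le2m^2\max|q|$ on $[0,1]$ for polynomials $q$ of degree at most $m$. So the $k$-th coefficient of $q$ is at most $(2m^2)^k\max|q|/k!$ in absolute value. By duality and Carathéodory's theorem, this coefficient equals $\int q\,d\nu_k$ for a finitely supported signed measure $\nu_k$ on $[0,1]$ of total variation at most $(2m^2)^k/k!$. Therefore

$$
\Phi_k(\mu)=\int\mu[t]^{\otimes m}\,d\nu_k(t). \tag{5}
$$

We now expand each term of $\pi^{\otimes m}=\sum_kp^k\Phi_k(U)$.

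- For $k=0$, the term is $\delta_{x_0}^{\otimes m}$.
- For $1\le k<m$, equation (4) gives $\Phi_k(U)=\sum_\ell a_{k\ell}\,\mathbb E\Phi_k(\hat U_\ell)$, and we then apply (5). The resulting supports have size at most $k+1\le m$.
- For $k=m$, apply (5) first, and then apply (4) to each $U[t]$. The resulting supports have size at most $m$.

Summing the weights,

$$
Z\le\sum_kp^k(2e)^k\frac{(2m^2)^k}{k!}\,2^{k+1}\le2\exp(8epm^2)\le2e .\qquad∎
$$

For a labeling $y$ of $x_0,\dots,x_{d-1}$, let $\mu^y$ be the task with input distribution $\mu$ and labels $y$. Write $\langle P\rangle$ for the point mass at a task $P$. Define

$$
Q_y=\frac1Z\Big(\langle\pi^y\rangle-\sum_\omega c_\omega\langle\pi_\omega^y\rangle+\sum_\omega|c_\omega|\sum_z\langle\pi_\omega^z\rangle\Big),
$$

where $z$ runs over all $2^{s_\omega}$ labelings of the support of $\pi_\omega$.

The third term dominates the second, and $\sum_\omega c_\omega=1$. Hence $Q_y$ is a probability distribution that gives $\pi^y$ mass at least $1/Z$. By Proposition 8, the first two terms cancel in the law of an $m$-example sample. So the law of the meta-training data does not depend on $y$, for any $T$.

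We check that $Q_y$ is $K$-metric. Take an $m$-universal family on the $d$ inputs, perturbed so that the first coordinate of $f_1$ never vanishes. For each $i$, multiply $f_1(x_i),\dots,f_K(x_i)$ by a common sign, chosen so that this coordinate has sign $y(x_i)$. The family is still $m$-universal, so it separates every $\pi_\omega^z$. Also $f_1$ now separates $\pi^y$. The inputs are linearly independent, so the maps extend to linear encoders.

Finally, choose $y$ uniformly at random. On the task $\pi^y$, the label of a query that is absent from the shots is independent of everything the learner has seen. The average error of any learner is therefore at least

$$
\frac1Z\cdot\frac12\,p\Big(1-\frac p{d-1}\Big)^n\ \ge\ \frac p{4e^2}\ \ge\ \frac p{30}.
$$

If this is at most $\varepsilon<1/(660m^2)$, then $p=(d-1)/(n+1)\le30\varepsilon$. This is the claimed bound. ∎

## Appendix D: Proofs for Section 4.2

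**Inequality (1).** On $\{\pm1\}^s$, the $s$ coordinate maps and the constant map are $2$-universal in dimension one. For $h\ge2$, run Steps 1–4 of Proposition 7 with $m=h+1$. There is at most one run, and by (F2) its ends are not open. It therefore suffices to lift:

- one map for each member of the previous family, for the long block;
- one concatenation of $h-1$ single nodes, for shorter lists;
- $2(h-2)$ maps, for the position and type of a triple.

Since $\sum_{i=2}^h(2i-3)=(h-1)^2$, we get $N\big(s+1+(h-1)^2,\,h,\,h+1\big)\ge\exp_h(s)$. Take $s=3$ and $h=5$. Concatenating each map with a constant shows that $N(K,r+1,m+1)\ge N(K,r,m)$, which extends the bound to all $r\ge5$. ∎

**Corollary 4.3.** By Cover (1965), $t\ge1$ vectors in $\mathbb R^r$ have at most $2^t\theta_t$ separable labelings, with equality in general position. This gives the last assertion.

By sign symmetry, a map with independent Gaussian values separates a given labeled set of at most $m$ points with probability at least $\theta_m$. On $M$ points there are at most $(2M)^m$ maximal such sets. So $K$ independent maps are universal with positive probability if $(2M)^me^{-K\theta_m}<1$. This gives the lower bound.

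For the upper bound, assume $N\ge m$ and fix $t=m-2r$ points. Each map separates at most $2^m\theta_m$ labelings of them. So some labeling of these points is separated by at most $4^rK\theta_m$ maps. Those maps must be $2r$-universal on the other $N-t$ points. Now apply Theorem 4.1 with $2r$ in place of $m$. ∎

**Corollary 4.4.** A map $(1,\psi)$ fails to separate a labeled set exactly when the convex hulls of its two classes intersect under $\psi$. The upper bound is thus Theorem 4.1 with $r=b+1$. For $h\ge2$, the lower bound follows because the maps of Proposition 7 have this form. For $h=1$, prepend the coordinate $1$ to its one-dimensional maps. ∎

**The margin bound.** Partition the unit ball of $\mathbb R^r$ into at most $(1+2/\gamma)^r$ cells, each contained in an open ball of radius $\gamma$. Two points that share a cell under all $K$ maps cannot receive opposite labels with margin $\gamma$. ∎
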